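\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cell}{\mathcal{C}}
\DeclareMathOperator{\piv}{piv}

\begin{document}

\title[Optimal tilings for affine nested loops]{Communication-Optimal Tilings for Affine Nested Loops with Arbitrary Bounds, and Exact Constants for Projective Loops with Generic Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The running time of a nested loop is often governed by the number of words it moves between a cache of size $M$ and slow memory. Dinh and Demmel determined the least such number, up to a constant factor, for freely reorderable loops with arbitrary bounds in the \emph{projective} case, where each subscript is a loop index. They left general affine subscripts open, and conjectured that the exponent of the optimal tile size remains piecewise linear.

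We strengthen their theorem in two ways. First, we give a lower bound and a matching parallelepiped tiling for all affine subscripts and all bounded polyhedral iteration spaces. The constant factors depend on the integer coefficients of the program, but not on $M$ or the loop bounds. This proves the conjecture for every fixed program. We also show that it fails if strides are treated as parameters. Second, for every projective loop nest over a box, we determine the optimal number of loads up to a factor $1+o(1)$, provided that the base-$M$ logarithms of the bounds are at distance $\omega(1/\log M)$ from the boundaries of the linear pieces. The leading constant is given by an explicit optimization over finitely many patterns. It can exceed the constant obtained from the Brascamp--Lieb inequality, and at this precision the best tile need not be a rectangle.
\end{abstract}

\maketitle

\section{Introduction}

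Matrix products, tensor contractions, particle interactions and convolutions are all programs of the form
\begin{equation}
\begin{aligned} & \text{for }x=(x_1,\dots,x_d)\in P:\\
 & \qquad\text{operate on }A_1[\phi_1(x)],\dots,A_n[\phi_n(x)],
\end{aligned}
\label{eq:nest}
\end{equation}
where $P$ is the set of integer points of a polytope and the $\phi_j$ are affine. When the arrays do not fit in a cache of $M$ words, the order of the iterations decides how often each entry must be fetched. The standard remedy is to split $P$ into \emph{tiles} whose data fit in the cache. One then wants to know the best tiles, and whether any other schedule can beat them.

The first answers concerned individual kernels, beginning with matrix multiplication \cite{HK81}. Christ, Demmel, Knight, Scanlon and Yelick \cite{CDK13} derived lower bounds for all programs \eqref{eq:nest} from the discrete H\"older--Brascamp--Lieb (HBL) inequality. Demmel and Rusciano \cite{DR16} matched these bounds when all loops are sufficiently long. Short loops were handled for convolutions in \cite{DD18,CDD22}, and for all projective programs over a box by Dinh and Demmel \cite{DD20}. The tool of \cite{OIT21} derives lower and upper bounds for a given affine program, which can then be compared case by case.

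Two questions remain, and both are visible in the statement
\[
A_1[i,k]\mathrel{+}=A_2[i,j]\times A_3[j,k].
\]
Suppose first that the matrices are banded. The quantities with short ranges are then $i-j$ and $k-j$. If we make them loop indices, the subscripts of $A_1$ cease to be projective, and neither \cite{DR16} nor \cite{DD20} applies. Finding a general method for affine subscripts with small bounds is posed as an open problem in \cite[\S7]{DD20}, along with the conjecture that the tile exponent is always piecewise linear. Lower bounds that exploit short ranges of linear forms are also left to future work in \cite[\S4.5]{DGK26}.

Suppose next that the matrices are large and dense, with $G$ iterations in all. Loading cubical tiles one at a time costs about $3\sqrt3\,G/\sqrt M$, while the optimum is about $2G/\sqrt M$ \cite{SLLG17}. The theorem of \cite{DD20} does not distinguish between the two. Lower bounds with explicit constants are available for large classes of programs \cite{KBG21,OIT21}, and are known to be tight for particular kernels \cite{SLLG17,OIT21,ZKB22}. Demmel and Rusciano attain the HBL bound on tile size, with its constant, in two special cases, and leave open when this is possible \cite[\S5]{DR16}. To our knowledge, the leading constant of a general projective program has not been determined, even for long loops.

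We address both questions in the model of \cite{DD20}, where iterations may be executed in any order. Let $Q$ be the least number of loads, $G=|P|$, and $D$ the number of array entries used. Let $\beta$ list the base-$M$ logarithms of the widths of $P$, which for a box are the loop bounds. For every program \eqref{eq:nest} we prove (Theorem \ref{thm:affine}) that
\[
Q=\Theta\bigl(\min\{M,D\}\,G/M^{f(\beta)}\bigr),
\]
where $f$ is a computable concave function with finitely many linear pieces. The constants depend only on the coefficients of the subscripts and of the inequalities defining $P$. For projective programs over a box we prove (Theorem \ref{thm:sharp}) that
\[
Q=\bigl(1+O(M^{-c\delta})\bigr)\,\kappa\,G/M^{f(\beta)-1}
\]
once $M^\delta$ is large, unless each array fits in the cache. Here $c>0$ is a constant, and $\delta$ is the distance, capped at $1$, from $\beta$ to the boundary of its region of linearity. The constant $\kappa$ depends only on the program and that region, and is given by \eqref{eq:kappa}.

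The first result combines the flag construction of \cite{DR16} with an argument that fits the tiles into polytopes of any proportions. The second needs an inequality sharper than the HBL bound, because some loops must be blocked in groups of constant size, where integrality affects the leading term. Section \ref{sec:large} recalls the known results we use. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:tiling} constructs schedules that meet them. Sections \ref{sec:examples} and \ref{sec:discussion} contain examples and open questions.

\section{Problem Setup, Notation, and Definitions}

We write $[n]=\{1,\dots,n\}$, and $\lambda(S)=\sum_{i\in S}\lambda_i$ for a vector $\lambda$ and an index set $S$.

A \emph{program} consists of integer linear maps $\phi_1,\dots,\phi_n$ on $\ZZ^d$ and nonzero integer linear forms $a_1,\dots,a_m$, such that $x=0$ is the only real solution of $a_i(x)\le0$, $i\in[m]$. The arrays are distinct, so constant offsets in subscripts only rename entries, and we omit them. An \emph{instance} is a choice of $h\in\ZZ^m$ for which the finite set
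\[
P=\{x\in\ZZ^d: a_i(x)\le h_i\text{ for all }i\in[m]\}
\]
is nonempty, together with an integer $M\ge\max\{n,2\}$. All constants, including those in $O$, $\Omega$ and $\Theta$, may depend on the program but not on the instance. The \emph{widths} of $P$ and their logarithms are
\[
L_i=1+\max_Pa_i-\min_Pa_i,\qquad\beta_i=\log_ML_i .
\]
For the box $[L_1]\times\dots\times[L_d]$ the forms $\pm x_i$ have the same width $L_i$, which we list only once.

The cache holds $M$ array entries and starts empty. An entry gets into the cache only by being loaded, and an iteration can be executed only when all $n$ of its entries are present. Every iteration must be executed, in any order, and $Q$ is the least possible number of loads. A modified entry needs to be written back at most once per load, so counting stores as well changes the cost by a factor of at most two.

The \emph{footprint} of a set $V$ is $\|V\|=\sum_j|\phi_j(V)|$. Put $G=|P|$ and $D=\|P\|$, and let $T(X)$ be the largest size of a set $V\subseteq P$ with $\|V\|\le X$. For each integer $K\ge1$,
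\begin{equation}
Q\ge D\qquad\text{and}\qquad Q\ge\frac{KG}{T(M+K)}-K.\label{eq:segments}
\end{equation}
The first inequality holds because every entry used must be loaded. For the second, cut a schedule into $\lceil Q/K\rceil$ consecutive parts with at most $K$ loads each. The iterations of one part have footprint at most $M+K$. This argument goes back to \cite{HK81}, and the idea of optimizing over $K$ is from \cite{SLLG17}.

\section{Large Indices and Projective Loops}
\label{sec:large}

We use the discrete HBL inequality in the following form. It is due to \cite{BCCT10} up to a constant factor. The version with constant $1$ is \cite[Theorem 2.5 and Proposition 2.2]{CDK15}, and the last sentence is \cite[Theorem 6.6]{CDK13}.

\begin{thm}\label{thm:hbl}
Let $\psi_1,\dots,\psi_N$ be linear maps on $\QQ^d$, and let $s_1,\dots,s_N\ge0$ satisfy $\dim H\le\sum_ks_k\dim\psi_k(H)$ for every subspace $H$. Then $|V|\le\prod_k|\psi_k(V)|^{s_k}$ for every finite nonempty $V\subset\QQ^d$. If the $\psi_k$ are coordinate projections, it suffices to check the hypothesis on the coordinate axes.
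\end{thm}

For long loops one applies this to the $\phi_j$ and minimizes $\sum_js_j$. Demmel and Rusciano \cite{DR16} showed that the dual linear program has a solution supported on a chain of subspaces, and built an optimal parallelepiped from that chain.

A program is \emph{projective} if $P$ is a box and each $\phi_j$ is the projection onto a set of coordinates $S_j\subseteq[d]$. In this case Dinh and Demmel \cite{DD20} showed that, for all loop bounds, a rectangle with sides of order $M^{\lambda_i}$ is optimal up to a constant factor, where $\lambda$ solves
\begin{equation}
\max\ \lambda([d])\quad\text{s.t.}\quad\lambda(S_j)\le1\ \ (j\in[n]),\qquad0\le\lambda_i\le\beta_i\ \ (i\in[d]).\label{eq:dd}
\end{equation}

\section{The Lower Bound}
\label{sec:lower}

\subsection{Affine loops}

On any subset of $P$ the form $a_i$ takes at most $L_i$ values. We may therefore treat it as the subscript of one more array, whose capacity is $L_i$ instead of $M$. A similar device is used for small dimensions in \cite{OIT21}. Let $f(\beta)$ be the value of
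\begin{equation}
\begin{aligned}
\min\ &\sum_js_j+\sum_i\zeta_i\beta_i\quad\text{s.t.}\quad s,\zeta\ge0,\\
&\sum_js_j\dim\phi_j(H)+\sum_i\zeta_i\dim a_i(H)\ge\dim H\quad\text{for all }H\le\QQ^d .
\end{aligned}\label{eq:primal}
\end{equation}

\begin{thm}\label{thm:lower}
On $\RR^m_{\ge0}$ the function $f$ is the minimum of finitely many affine functions with nonnegative rational coefficients. For every instance,
\[
T(M)\le M^{f(\beta)}\qquad\text{and}\qquad Q=\Omega\bigl(\min\{M,D\}\,G/M^{f(\beta)}\bigr).
\]
\end{thm}

\begin{proof}
All dimensions lie in $\{0,\dots,d\}$, so \eqref{eq:primal} has finitely many distinct constraints. The $a_i$ have no common nonzero kernel vector, so $s=0$, $\zeta=(1,\dots,1)$ is feasible. The feasible region does not depend on $\beta$, and the minimum is attained at one of its vertices. This proves the first claim.

Apply Theorem \ref{thm:hbl} to the maps $\phi_j$ and $a_i$ together, with an optimal vertex as exponents. This gives $T(X)\le(X/M)^{\sum s_j}M^{f(\beta)}$. Hence $T(M)\le M^{f(\beta)}$ and $T(2M)=O(M^{f(\beta)})$. If $D\le M$, then $G=T(M)\le M^{f(\beta)}$, and the bound on $Q$ follows from $Q\ge D$. If $D>M$, then $Q>M$, and \eqref{eq:segments} gives $2Q\ge Q+M\ge MG/T(2M)$.
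\end{proof}

\subsection{The leading constant for projective loops}
\label{sec:constant}

Now let the program be projective. By the last sentence of Theorem \ref{thm:hbl} and linear programming duality, $f(\beta)$ is the value of \eqref{eq:dd}.

Fix one of the affine functions $\sigma+\zeta\cdot\beta$ of Theorem \ref{thm:lower} for which the polyhedron
\[
\cell=\{\beta\in\RR^d_{\ge0}:f(\beta)=\sigma+\zeta\cdot\beta\}
\]
has nonempty interior. We call $\cell$ a \emph{cell}. The finitely many cells cover $\RR^d_{\ge0}$. Let $\Pi$ be the set of pairs $(\beta,\lambda)$ with $\beta\in\cell$ and $\lambda$ optimal in \eqref{eq:dd}. We classify arrays and loops by the constraints that are tight on all of $\Pi$:
\[
J=\{j:\lambda(S_j)=1\text{ on }\Pi\},\quad U=\{i:\lambda_i=\beta_i\text{ on }\Pi\},\quad Z=\{i:\lambda_i=0\text{ on }\Pi\}.
\]
The sets $U$ and $Z$ are disjoint, since no $\beta_i$ vanishes throughout $\cell$. Put
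\[
F=[d]\setminus(U\cup Z),\quad I=F\cup U,\quad J_i=\{j\in J:i\in S_j\},\quad\theta_i=1-\zeta_i .
\]
Our tiles will contain all values of a loop in $U$, a long interval of a loop in $F$, and a bounded number of values of a loop in $Z$.

\begin{lem}\label{lem:structure}
\begin{enumerate}
\item[(a)] We have $\zeta_i=0$ for $i\notin U$. There are $\bar s\in\RR^J_{>0}$ and $r>0$ with
\[
\bar s(J)=\sigma,\qquad\bar s(J_i)=\theta_i\ \ (i\in I),\qquad\bar s(J_i)\ge1+r\ \ (i\in Z).
\]
In particular, $0\le\theta_i\le1$ for $i\in I$.
\item[(b)] For all $t\in\RR$ and $u\in\RR^U$ there is $\xi\in\RR^I$ with $\xi|_U=u$ and $\xi(S_j\cap I)=t$ for every $j\in J$.
\item[(c)] Every $S_j$ with $j\in J$ meets $F$. If $\sigma>0$, then $F\ne\emptyset$ and $\sigma\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Maximize $\lambda([d])-\zeta\cdot\beta$ subject to the constraints of \eqref{eq:dd}, with both $\beta$ and $\lambda$ as variables. The value is $\sigma$ and the optimal face is $\Pi$. By strict complementarity \cite{GT56}, some dual solution is positive exactly on the constraints that are tight throughout the optimal face. So there are positive $\bar s_j,z_i,r_i$ such that, identically in $\beta$ and $\lambda$,
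\[
\sigma+\zeta\cdot\beta-\lambda([d])=\sum_{j\in J}\bar s_j\bigl(1-\lambda(S_j)\bigr)+\sum_{i\in U}z_i(\beta_i-\lambda_i)+\sum_{i\in Z}r_i\lambda_i .
\]
Compare coefficients and take $r=\min_ir_i$, or $r=1$ if $Z=\emptyset$.

(b) The pairs $(t,u)$ for which $\xi$ exists form a linear space. Taking $\xi=\lambda|_I$ shows that this space contains $(1,\beta|_U)$ for every $\beta\in\cell$. These vectors span $\RR\times\RR^U$, because $\cell$ has interior points.

(c) The first claim follows from (b) with $t=1$ and $u=0$. If $\sigma>0$, then $J\neq\emptyset$, so there is some $i\in F$, and $\sigma\ge\bar s(J_i)=1$.
\end{proof}

If $\sigma=0$, then $J=\emptyset$, and (a) forces $U=[d]$. This is the cell in which each array has at most $M$ entries, and there $Q=D$ as soon as $D\le M$. From now on we assume $\sigma>0$.

A \emph{pattern} is a finite nonempty set $W\subset\ZZ^Z$, regarded as a subset of $\ZZ^d$ by setting the other coordinates to zero. If $Z=\emptyset$, the only pattern is a point. For $b\in\RR^I_{>0}$ and a finite set $V\subset\ZZ^d$, write
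\[
b^{S_j}=\prod_{i\in S_j\cap I}b_i,\qquad b^\theta=\prod_{i\in I}b_i^{\theta_i},\qquad N_b(V)=\sum_{j\in J}b^{S_j}|\phi_j(V)| .
\]
For integer $b$, the number $N_b(W)$ is the footprint, in the arrays of $J$, of the product of $W$ with a box of sides $b_i$. Define
\[
g(W,b)=\frac{|W|\,b^\theta}{N_b(W)^\sigma},\qquad\gamma=\sup_{W,b}g(W,b),\qquad\kappa=\frac{(\sigma-1)^{\sigma-1}}{\sigma^\sigma\gamma},
\]
and let
\[
\Delta=\{s\in\RR^J_{\ge0}:s(J)=\sigma,\ s(J_i)=\theta_i\text{ for }i\in I\}.
\]
Throughout, a factor with exponent zero equals $1$. The next lemma reduces the computation of $\kappa$ to finitely many maximum-entropy problems over $\Delta$.

\begin{lem}\label{lem:gamma}
The supremum $\gamma$ is attained, by a pattern with at most $n^{\sigma/r}$ points, and
\begin{equation}
\kappa=(\sigma-1)^{\sigma-1}\min_{|W|\le n^{\sigma/r}}\ \max_{s\in\Delta}\ \frac1{|W|}\prod_{j\in J}\left(\frac{|\phi_j(W)|}{s_j}\right)^{s_j}.\label{eq:kappa}
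\end{equation}
For an optimal pattern $W$ and any $\rho>0$, there are $s^*\in\Delta$ and $b\in\RR^I_{>0}$ with
\begin{equation}
b_i=1\ \ (i\in U),\qquad b^{S_j}|\phi_j(W)|=\rho s_j^*\ \ (j\in J),\qquad|W|\prod_{i\in F}b_i=\gamma(\rho\sigma)^\sigma.\label{eq:normal}
\end{equation}
\end{lem}

\begin{proof}
Let $w_j=|\phi_j(W)|$ and $p_j=b^{S_j}w_j/N_b(W)$, so that $p$ is a positive probability vector on $J$. The equations defining $\Delta$ give
\begin{equation}
g(W,b)=|W|\prod_{j\in J}(p_j/w_j)^{s_j}\qquad\text{for every }s\in\Delta.\label{eq:g}
\end{equation}
Theorem \ref{thm:hbl}, applied in $\QQ^Z$ with exponents $\bar s/(1+r)$, gives $\prod_jw_j^{\bar s_j}\ge|W|^{1+r}$. Taking $s=\bar s$ in \eqref{eq:g}, we obtain $g(W,b)\le|W|^{-r}$. A single point with all $b_i=1$ has $g\ge n^{-\sigma}$. Thus only patterns with $|W|\le n^{\sigma/r}$ matter, and they produce finitely many tuples $(|W|,w)$.

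Fix $W$. A positive probability vector $p$ arises from some $b$ exactly when $(\log(p_j/w_j))_{j}$ lies in the linear space
\[
\bigl\{(t+\xi(S_j\cap I))_{j\in J}:t\in\RR,\ \xi\in\RR^I\bigr\}.
\]
These vectors $p$ form a relatively closed subset of the open simplex. Since $\bar s>0$, the product $\prod_jp_j^{\bar s_j}$ tends to zero at the boundary of the simplex. Hence $g(W,\cdot)$ has a maximizer $b^*$, with probability vector $p^*$, and $\gamma$ is attained.

Differentiating $\log g$ with respect to $\log b_i$ at $b^*$ gives $\theta_i=\sigma p^*(J_i)$. So $s^*=\sigma p^*$ lies in $\Delta$. For any $s\in\Delta$, the weighted arithmetic--geometric mean inequality gives $\prod_j(p_j^*)^{s_j}\le\prod_j(s_j/\sigma)^{s_j}$, with equality at $s=s^*$. By \eqref{eq:g},
\[
\max_bg(W,b)=\sigma^{-\sigma}|W|\min_{s\in\Delta}\prod_{j\in J}(s_j/w_j)^{s_j},
\]
which proves \eqref{eq:kappa}.

Finally, let $W$ be optimal. Take $\xi$ from Lemma \ref{lem:structure}(b) with $u_i=-\log b_i^*$ and $e^t=\rho\sigma/N_{b^*}(W)$, and put $b_i=b_i^*e^{\xi_i}$. Then $b_i=1$ on $U$ and $N_b(W)=\rho\sigma$. The probability vector is still $p^*$, so $g(W,b)=\gamma$ by \eqref{eq:g}. Since $\theta_i=1$ on $F$, this is \eqref{eq:normal}.
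\end{proof}

The definition of $\gamma$ involves only products of a pattern and a box. We now show that it controls sets of every shape. As in \cite{DD20}, we cut a tile into slices. The point is to prove the inequality for all weights $b$ at once, so that each slice can be given weights of its own. The conclusion is similar in spirit to the box theorem of Bollob\'as and Thomason \cite{BT95}, but the coordinates in $Z$ are kept discrete.

\begin{lem}\label{lem:slicing}
For all loop bounds and every nonempty $V\subseteq P$,
\[
|V|\le\gamma\,\|V\|^\sigma\prod_iL_i^{\zeta_i}.
\]
\end{lem}

\begin{proof}
We prove the following claim by induction on the size of $I'\subseteq I$. If the coordinates in $I\setminus I'$ are constant on a nonempty set $V\subseteq P$, then
\begin{equation}
|V|\,b^\theta\le\gamma\,N_b(V)^\sigma\prod_{l\in I'}L_l^{\zeta_l}\qquad\text{for all }b\in\RR^I_{>0}.\label{eq:induction}
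\end{equation}
The lemma follows on taking $I'=I$ and all $b_i=1$.

If $I'=\emptyset$, then $V$ is a translate of a pattern, and \eqref{eq:induction} holds by the definition of $\gamma$. Otherwise choose $i\in I'$. Let $V_t=\{x\in V:x_i=t\}$ range over the nonempty slices, of which there are at most $L_i$. If $J_i=\emptyset$, then $\zeta_i=1$, and we add the inductive bounds for the slices, using $N_b(V_t)\le N_b(V)$.

If $J_i\ne\emptyset$, put
\[
y_t=\sum_{j\in J_i}b^{S_j}|\phi_j(V_t)|>0,\qquad y=\sum_{j\in J_i}b^{S_j}|\phi_j(V)| .
\]
For $j\in J_i$, different slices have disjoint images under $\phi_j$, so $y=\sum_ty_t$. Given $t$, let $b'$ be obtained from $b$ by multiplying $b_i$ by $y/y_t$. The arrays in $J_i$ contribute exactly $y$ to $N_{b'}(V_t)$. Each other array contributes no more than it does to $N_b(V)$. Therefore $N_{b'}(V_t)\le N_b(V)$, and the inductive hypothesis for $V_t$ and $b'$ gives
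\[
|V_t|\,b^\theta\le(y_t/y)^{\theta_i}\,\gamma\,N_b(V)^\sigma\prod_{l\in I'\setminus\{i\}}L_l^{\zeta_l}.
\]
Since $0\le\theta_i\le1$, concavity gives $\sum_t(y_t/y)^{\theta_i}\le L_i^{1-\theta_i}=L_i^{\zeta_i}$. Summing over $t$ proves \eqref{eq:induction}.
\end{proof}

\begin{thm}\label{thm:sharplower}
Fix a projective program and a cell with $\sigma>0$, and let $\Lambda=GM^{1-\sigma}\prod_iL_i^{-\zeta_i}$. For every instance,
\[
Q\ge\bigl(1-O(1/M)\bigr)\kappa\Lambda-O(M).
\]
\end{thm}

Note that $\Lambda=G/M^{f(\beta)-1}$ when $\beta$ lies in the cell.

\begin{proof}
If $\sigma=1$, Lemma \ref{lem:slicing} with $V=P$ gives $Q\ge D\ge\Lambda/\gamma=\kappa\Lambda$. If $\sigma>1$, take $K=\lceil M/(\sigma-1)\rceil$. By \eqref{eq:segments} and Lemma \ref{lem:slicing},
\[
Q+K\ge\frac{KM^{\sigma-1}}{\gamma(M+K)^\sigma}\,\Lambda\ge\bigl(1-O(1/M)\bigr)\frac{(\sigma-1)^{\sigma-1}}{\gamma\sigma^\sigma}\,\Lambda.\qedhere
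\]
\end{proof}

\section{Tiling Construction}
\label{sec:tiling}

\subsection{Affine loops}

We return to general programs. The plan is to choose a basis in which the program behaves like a projective one, solve the analogue of \eqref{eq:dd}, and check that the resulting tiles cover $P$ with little waste.

Let $v_1,\dots,v_d$ be an ordered basis of the lattice $\ZZ^d$. Let $H_k$ be the rational span of $v_1,\dots,v_k$, with $H_0=0$. The \emph{pivots} of a linear map $\psi$ are
\[
\piv(\psi)=\{k\in[d]:\psi(H_k)\ne\psi(H_{k-1})\}.
\]
They take the place of the sets $S_j$ in the following linear program:
\begin{equation}
\begin{aligned}
\max\ \lambda([d])\quad\text{s.t.}\quad&\lambda(\piv\phi_j)\le1\ \ (j\in[n]),\qquad\lambda(\piv a_i)\le\beta_i\ \ (i\in[m]),\\
&\lambda_1\ge\dots\ge\lambda_d\ge0 .
\end{aligned}\label{eq:flag}
\end{equation}

\begin{lem}\label{lem:flag}
From the program one can compute a finite list of bases such that, for every $\beta\ge0$, the largest value of \eqref{eq:flag} over the list is $f(\beta)$.
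\end{lem}

\begin{proof}
We use the uncrossing argument of \cite[\S4.1]{DR16}. The dual of \eqref{eq:primal} places weights $y_H\ge0$ on finitely many nonzero subspaces. It maximizes $\sum_Hy_H\dim H$ subject to
\[
\sum_Hy_H\dim\phi_j(H)\le1,\qquad\sum_Hy_H\dim a_i(H)\le\beta_i .
\]
Set $y_{H_k}=\lambda_k-\lambda_{k+1}$, with $\lambda_{d+1}=0$. Summation by parts gives $\sum_ky_{H_k}\dim\psi(H_k)=\lambda(\piv\psi)$ for every $\psi$, including the identity. So \eqref{eq:flag} is the dual restricted to $H_1,\dots,H_d$, and its value is at most $f(\beta)$.

Call the list of dimensions of $H$ and of its images under the $\phi_j$ and $a_i$ the \emph{type} of $H$. There are finitely many types. The dual objective, the dual constraints and the quantity $\Phi=\sum_Hy_H(\dim H)^2$ depend only on the total weight of each type. The optimal vectors of total weights form a compact set, so some optimal solution maximizes $\Phi$.

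Suppose its support contains incomparable subspaces $H$ and $H'$. Subtract $\min\{y_H,y_{H'}\}$ from their weights and add it to the weights of $H+H'$ and $H\cap H'$, ignoring the latter if it is zero. The objective does not change. The constraints still hold, since
\[
\dim\psi(H+H')+\dim\psi(H\cap H')\le\dim\psi(H)+\dim\psi(H')
\]
for every linear $\psi$. But $\Phi$ increases, because the two new dimensions have the same sum and are farther apart. This is a contradiction, so the support is a chain.

Extend the chain to a complete flag $H_1\subset\dots\subset H_d$. Each quotient $(H_k\cap\ZZ^d)/(H_{k-1}\cap\ZZ^d)$ is infinite cyclic, so the flag comes from a basis of $\ZZ^d$. For this basis \eqref{eq:flag} has value $f(\beta)$.

The program \eqref{eq:flag} depends on the basis only through the pivot sets, for which there are finitely many possibilities. Hence one finite list serves all $\beta$. To find such a list, first compute $f$. Exponents in \eqref{eq:primal} may be truncated at $1$, and there is an algorithm listing the vertices of the resulting polytope \cite[Proposition 2.2 and Theorem 1.5]{CDK15}. Then enumerate bases until the claimed equality holds for all $\beta\ge0$. This is a decidable statement about rational linear inequalities.
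\end{proof}

The set $P$ may be very thin in some directions, so its number of points need not be comparable to a volume. We compare it instead with the sets
\[
E(t)=\{x\in\ZZ^d:|a_i(x)|\le tL_i\text{ for all }i\in[m]\}.
\]

\begin{lem}\label{lem:fit}
There is a constant $\eta\in(0,1]$ such that, in every instance, $P$ contains a translate of $E(\eta)$. Moreover, $|E(2)|=O(G)$.
\end{lem}

\begin{proof}
Let $p_i$ minimize $a_i$ over $P$, and let $\bar p$ be the average of $p_1,\dots,p_m$. Then $h_i-a_i(\bar p)\ge(L_i-1)/m$ for every $i$.

We round $\bar p$ to a point of $P$ by the proximity argument of \cite{CGST86}. Choose signs $e_i\in\{\pm1\}$ with $e_ia_i(\bar p-p_1)\ge0$. The cone $\{x:e_ia_i(x)\ge0\text{ for all }i\}$ is one of at most $2^m$ rational cones, and we fix finitely many integer generators $u_l$ for each of them. Write $\bar p-p_1=\sum_l\mu_lu_l$ with $\mu_l\ge0$, and put $z=p_1+\sum_l\lfloor\mu_l\rfloor u_l$. Both $z-p_1$ and $\bar p-z$ lie in the cone. So $a_i(z)$ lies between $a_i(p_1)$ and $a_i(\bar p)$, and $z\in P$. Also $|a_i(\bar p-z)|\le C_0$ for a constant $C_0$.

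Let $\eta=1/(2m(C_0+1))$, and take $x\in E(\eta)$ and $i\in[m]$. If $\eta L_i<1$, then the integer $a_i(x)$ is zero. Otherwise $L_i\ge2m(C_0+1)$, and
\[
h_i-a_i(z)\ge\frac{L_i}m-(C_0+1)\ge\frac{L_i}{2m}\ge\eta L_i .
\]
In both cases $a_i(z+x)\le h_i$. Hence $z+E(\eta)\subseteq P$.

Now classify the points $x\in E(2)$ by the integers $\lfloor a_i(x)/(\eta L_i)\rfloor$, $i\in[m]$. There are at most $(4/\eta+2)^m$ classes. Two points of one class differ by an element of $E(\eta)$, so each class has at most $|E(\eta)|\le G$ points.
\end{proof}

\begin{thm}\label{thm:affine}
For every program and every instance,
\[
T(M)=\Theta\bigl(M^{f(\beta)}\bigr)\qquad\text{and}\qquad Q=\Theta\bigl(\min\{M,D\}\,G/M^{f(\beta)}\bigr),
\]
with constants depending only on the program. Both are attained by translates of the parallelepiped
\[
\Gamma=\Bigl\{\sum_kt_kv_k:t_k\in\ZZ,\ 0\le t_k<B_k\Bigr\},\qquad B_k=\lceil\alpha M^{\lambda_k}\rceil .
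\]
Here $(v_k)$ is a best basis from Lemma \ref{lem:flag}, $\lambda$ solves \eqref{eq:flag}, and $\alpha>0$ is a sufficiently small constant.
\end{thm}

\begin{proof}
By Theorem \ref{thm:lower}, it suffices to analyze this tiling. The list of bases is finite, so the implied constants in the next two paragraphs depend only on the program, and not on $\alpha$. Take $\alpha\le1/2$. Then $B_1\ge\dots\ge B_d$ and $B_k\le M^{\lambda_k}$ for all $k$, and $B_k\le2\alpha M^{\lambda_k}$ whenever $B_k>1$. Also $|\Gamma|\ge\alpha^dM^{f(\beta)}$.

\emph{The tile fits in the cache.} This estimate follows \cite[Lemma 17]{DR16}. The vectors $\phi_j(v_k)$ with $k\in\piv\phi_j$ are a basis of the image of $\phi_j$ over $\QQ$, and $\phi_j(v_l)$ is a combination of those with $k\le l$. So the coefficient of $\phi_j(v_k)$ in $\phi_j(\sum_lt_lv_l)$ is a fixed rational linear form in $t_k,\dots,t_d$. On $\Gamma$ it takes $O(B_k)$ values, and only one value if $B_k=1$. If $B_k=1$ for all pivots $k$, then $|\phi_j(\Gamma)|=1$. Otherwise
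\[
|\phi_j(\Gamma)|=O\bigl(\alpha M^{\lambda(\piv\phi_j)}\bigr)=O(\alpha M).
\]
For small $\alpha$ both bounds are at most $M/n$, so $\|\Gamma\|\le M$.

\emph{The tile fits in $P$.} The form $a_i$ has one pivot, namely the first $k$ with $a_i(v_k)\ne0$. So $a_i(v_l)\ne0$ implies $\lambda_l\le\beta_i$, and hence $B_l-1<\alpha L_i$. It follows that $|a_i(x)|=O(\alpha L_i)$ for $x\in\Gamma-\Gamma$. For small $\alpha$ we get $\Gamma\subseteq\Gamma-\Gamma\subseteq E(\eta)$. By Lemma \ref{lem:fit}, $T(M)\ge|\Gamma|$.

\emph{Few tiles meet $P$.} Fix such an $\alpha$. The translates of $\Gamma$ by the lattice generated by $B_1v_1,\dots,B_dv_d$ partition $\ZZ^d$. For any $p\in P$ we have $P\subseteq p+E(1)$, so every tile that meets $P$ lies in $p+E(2)$. There are therefore at most $|E(2)|/|\Gamma|=O(G/M^{f(\beta)})$ such tiles. Execute their intersections with $P$ one after another. Each requires at most $\min\{M,D\}$ loads.
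\end{proof}

For boxes, Theorems \ref{thm:lower} and \ref{thm:affine} prove the conjecture of \cite[\S7]{DD20} in the same sense as the projective result there. For a given loop nest, the optimal tile size is, up to constant factors, $M$ raised to a piecewise linear function of the $\log_ML_i$.

\subsection{Attaining the leading constant}

Fix again a projective program and a cell $\cell$ with $\sigma>0$, and keep the notation of Section \ref{sec:constant}. An optimal pattern need not tile by translations. However, dilating a pattern does not change the sizes of its projections, and dilated copies are enough.

\begin{lem}\label{lem:pack}
For each pattern $W$ there is $c>0$ with the following property. Every box in $\ZZ^Z$ with all sides at least $\ell\ge1$ can be partitioned into sets $x+tW$, with $t$ a positive integer, and single points that make up an $O(\ell^{-c})$ fraction of the box. The implied constant depends only on $W$.
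\end{lem}

\begin{proof}
The case $Z=\emptyset$ is trivial. Otherwise translate $W$ into $\{0,\dots,q-1\}^Z$, with $q\ge2$ so large that $|W|<q^{|Z|}$. Let $N=\lfloor\frac12\log_q\ell\rfloor$. Disjoint cubes of side $q^N$ cover all but an $O(\ell^{-1/2})$ fraction of the box.

Write a point of such a cube, relative to its corner, as $\sum_{k<N}q^kx^{(k)}$ with digits $x^{(k)}\in\{0,\dots,q-1\}^Z$. If some digit belongs to $W$, take the first such position $k$. Group the point with those obtained by replacing $x^{(k)}$ by another element of $W$. The groups are disjoint, and each is a translate of some $q^kW$. The points with no digit in $W$ make up a fraction $(1-|W|/q^{|Z|})^N=O(\ell^{-c})$ of the cube, for some $c\in(0,1/2]$.
\end{proof}

To make rounding errors negligible we need some slack in the remaining constraints of \eqref{eq:dd}. Say that $\beta\in\cell$ has \emph{margin} $\varepsilon\in(0,1]$ if there is $\lambda$ with $(\beta,\lambda)\in\Pi$ and
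\begin{equation}
\lambda(S_j)\le1-\varepsilon\ \ (j\notin J),\qquad\lambda_i\ge\varepsilon\ \ (i\in F),\qquad\lambda_i\le\beta_i-\varepsilon\ \ (i\notin U).\label{eq:margin}
\end{equation}

\begin{lem}\label{lem:margin}
If the ball of radius $\delta\in(0,1]$ about $\beta$ lies in $\cell$, then $\beta$ has margin $\Omega(\delta)$.
\end{lem}

\begin{proof}
Each constraint of \eqref{eq:dd} that appears in \eqref{eq:margin} is slack somewhere on the convex set $\Pi$. By averaging, we obtain a fixed point $(\beta^0,\lambda^0)\in\Pi$ that satisfies \eqref{eq:margin} for some $\varepsilon_0\in(0,1]$. Describe $\cell$ by finitely many inequalities $\chi\ge0$, with $\chi$ affine and nonconstant. Each has $\chi(\beta)=\Omega(\delta)$. So for $t=c_0\delta$, with a small constant $c_0\le1/2$, we have $\chi(\beta)\ge t\chi(\beta^0)$ for all $\chi$. This means that $\beta'=(\beta-t\beta^0)/(1-t)$ lies in $\cell$. Choose $\lambda'$ with $(\beta',\lambda')\in\Pi$. Then $\lambda=(1-t)\lambda'+t\lambda^0$ shows that $\beta$ has margin $t\varepsilon_0$.
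\end{proof}

\begin{thm}\label{thm:sharp}
Fix a projective program and a cell $\cell$ with $\sigma>0$, and let $\kappa$ be given by \eqref{eq:kappa}. There are constants $c,C>0$ such that, whenever $\beta\in\cell$ has margin $\varepsilon$ and $M^\varepsilon\ge C$,
\[
Q=\bigl(1+O(M^{-c\varepsilon})\bigr)\frac{\kappa\,G}{M^{f(\beta)-1}},\qquad T(M)=\bigl(1+O(M^{-c\varepsilon})\bigr)\gamma M^{f(\beta)} .
\]
If $\sigma>1$ and only one array is written, the first formula also gives the least number of loads and stores together.
\end{thm}

By Lemma \ref{lem:margin}, the relative error tends to zero as $M\to\infty$ whenever the distance from $\beta$ to the boundary of its cell is $\omega(1/\log M)$. The margin condition itself also allows the loops in $U$ to have constant length.

\begin{proof}
Take $\lambda$ as in \eqref{eq:margin}. Since $F\ne\emptyset$,
\[
\Lambda=G/M^{f(\beta)-1}=M\prod_iM^{\beta_i-\lambda_i}\ge M^{1+\varepsilon}.
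\]
Theorem \ref{thm:sharplower} therefore gives $Q\ge(1-O(M^{-\varepsilon}))\kappa\Lambda$.

For the upper bound we keep some arrays in the cache and stream the others past them, as in the optimal algorithms for matrix multiplication \cite{SLLG17}. Let $\rho=1/(\sigma-1)$ if $\sigma>1$, and $\rho=1$ if $\sigma=1$. Take $W$, $s^*$ and $b$ from \eqref{eq:normal}. These do not depend on the instance. Put
\[
\tau=M^{-\varepsilon/2},\qquad B_i=\bigl\lfloor(1-\tau)b_iM^{\lambda_i}\bigr\rfloor\quad(i\in F).
\]
By \eqref{eq:margin}, for $C$ large enough,
\begin{equation}
B_i=(1-O(\tau))\,b_iM^{\lambda_i}\ge1,\qquad\lceil L_i/B_i\rceil\le(1+O(\tau))\frac{L_i}{b_iM^{\lambda_i}}.\label{eq:round}
\end{equation}

\emph{The schedule.} Choose any $k\in F$. For $i\in F\setminus\{k\}$, cut $[L_i]$ into $\lceil L_i/B_i\rceil$ intervals of length at most $B_i$. The box $\prod_{i\in Z}[L_i]$ has sides at least $M^\varepsilon$. By Lemma \ref{lem:pack}, we can cut it into at most
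\[
\bigl(1+O(M^{-c\varepsilon})\bigr)\frac1{|W|}\prod_{i\in Z}L_i
\]
parts, each a point or a dilated translate of $W$, where $c\le1/2$. A \emph{column} is the product of one such part, one interval for each $i\in F\setminus\{k\}$, and the full ranges of the loops in $U\cup\{k\}$. The columns partition $P$. We execute each column one \emph{layer} at a time, a layer being the subset with a fixed value of $x_k$. Arrays with $k\notin S_j$ are loaded once per column. The other arrays are loaded once per layer and then evicted.

\emph{Each layer fits in the cache.} A layer uses at most
\[
|\phi_j(W)|\prod_{i\in(S_j\cap F)\setminus\{k\}}B_i\prod_{i\in S_j\cap U}L_i
\]
entries of $A_j$. Recall that $s^*(J)=\sigma$ and $s^*(J_k)=\theta_k=1$. There are three cases.
\begin{enumerate}
\item If $j\in J\setminus J_k$, then $S_j$ meets $F\setminus\{k\}$ by Lemma \ref{lem:structure}(c). By \eqref{eq:normal}, the layer uses at most $(1-\tau)\rho s_j^*M$ entries. These arrays together use at most $(1-\tau)\rho(\sigma-1)M\le(1-\tau)M$ entries.
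\item If $j\in J_k$, the layer uses at most $\rho s_j^*M^{1-\lambda_k}/b_k$ entries. These arrays together use at most $Y=\rho M^{1-\lambda_k}/b_k$ entries, and $Y=O(\tau^2M)$.
\item If $j\notin J$, then \eqref{eq:margin} shows that the layer uses $O(\tau^2M)$ entries when $k\notin S_j$, and $O(\tau^2Y)$ entries when $k\in S_j$.
\end{enumerate}
The total is at most $(1-\tau+O(\tau^2))M$, which is at most $M$ for large $C$.

\emph{The cost.} A column needs at most $M+(1+O(\tau^2))L_kY$ loads. Since $L_k\ge M^{\lambda_k+\varepsilon}$, we have $M=O(\tau^2L_kY)$. Multiply by the number of columns and use \eqref{eq:round}. Up to a factor $1+O(M^{-c\varepsilon})$, the number of loads is at most
\[
\frac{\rho M}{|W|}\prod_{i\in Z}L_i\prod_{i\in F}\frac{L_i}{b_iM^{\lambda_i}}=\frac{\rho\,\Lambda}{|W|\prod_{i\in F}b_i}=\frac{\rho^{1-\sigma}}{\gamma\sigma^\sigma}\,\Lambda=\kappa\Lambda .
\]

\emph{The largest tile.} Lemma \ref{lem:slicing} gives $T(M)\le\gamma M^{f(\beta)}$. For the converse, redefine $b$ and the $B_i$ using $\rho=1/\sigma$. A translate of $W\times\prod_{i\in F}[B_i]\times\prod_{i\in U}[L_i]$ lies in $P$ for large $C$. As in cases (1) and (3), its footprint is at most $(1-\tau+O(\tau^2))M\le M$. By \eqref{eq:normal} and \eqref{eq:round}, it has $(1-O(\tau))\gamma M^{f(\beta)}$ points.

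\emph{Stores.} Let $A_j$ be the only array written. If $j\in J_k$ for all $k\in F$, then $\lambda(F)=1-\beta(S_j\cap U)$ on $\Pi$. This gives $f(\beta)=1+\beta(U\setminus S_j)$ on $\cell$, so $\sigma=1$. Thus for $\sigma>1$ we can choose $k$ with $j\notin J_k$. The loads of $A_j$, and hence its stores, then number $O(\tau^2L_kY)$ per column, which is absorbed in the error term.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Banded Matrix Multiplication}

Consider the matrix product from the introduction, with
\[
j\in[L_1],\qquad k-j\in[L_2],\qquad i-j\in[L_3],\qquad L_1\ge L_2\ge L_3 .
\]
In the coordinates $(i,j,k)$, take $v_1=(1,1,1)$, $v_2=(0,0,1)$ and $v_3=(1,0,0)$. The three arrays have pivots $\{1,2\}$, $\{1,3\}$ and $\{1,2\}$. So the constraints of \eqref{eq:flag} reduce to $\lambda_1+\lambda_2\le1$, $\lambda_l\le\beta_l$ and $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$. A feasible point is
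\[
\lambda_3=\min\{\beta_3,\tfrac12\},\qquad\lambda_2=\min\{\beta_2,\tfrac12\},\qquad\lambda_1=\min\{\beta_1,1-\lambda_2\}.
\]
It gives a tile size of order $\min\{L_1L_2L_3,\ ML_3,\ M^{3/2}\}$. Each term is also an upper bound from \eqref{eq:primal}. The first uses the three forms, the second uses $A_3$ and the form $i-j$, and the third uses $s_j=1/2$. Since $D=\Theta(L_1L_2)$, Theorem \ref{thm:affine} gives
\[
Q=\Theta\bigl(L_1L_2+L_1L_2L_3/\sqrt M\bigr).
\]

\subsection{Matricized Tensor Times Khatri--Rao Product}

Let $N\ge2$, and consider
\begin{align*}
&\text{for }(x_0,\dots,x_N)\in[L_0]\times\dots\times[L_N]:\\
&\qquad A_1[x_1,x_0]\mathrel{+}=A_0[x_1,\dots,x_N]\times A_2[x_2,x_0]\times\dots\times A_N[x_N,x_0].
\end{align*}
Suppose that the first $p\ge2$ modes of the tensor are long and the others are short. More precisely, put $\ell=L_{p+1}\cdots L_N$ and $B=(M/\ell)^{1/p}=M^t$, and assume that as $M\to\infty$,
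\[
L_i/B\to\infty\ \ (1\le i\le p),\qquad L_i/B\to0\ \ (i>p),\qquad L_0B/M\to\infty .
\]
The point with $\lambda_0=1-t$, $\lambda_1=\dots=\lambda_p=t$ and $\lambda_i=\beta_i$ for $i>p$ is feasible in \eqref{eq:dd}, with value $2-t$. The same value is obtained in \eqref{eq:primal} from $s_0=1-1/p$, $s_1=\dots=s_p=1/p$ and $\zeta_i=1/p$ for $i>p$, all other exponents being zero. Both points remain feasible on an open set of vectors $\beta$, and they are strictly complementary there. They therefore identify a cell with
\[
\sigma=2-1/p,\qquad J=\{0,\dots,p\},\qquad U=\{p+1,\dots,N\},\qquad Z=\emptyset .
\]
The polytope $\Delta$ is the single point $s$, and \eqref{eq:kappa} gives $\kappa=p$. Our assumptions provide a margin with $M^\varepsilon\to\infty$, so
\[
Q=(1+o(1))\,\frac{p\,L_0L_1\cdots L_N}{M^{1-1/p}\,\ell^{1/p}} .
\]
For $p=N=2$ this is the bound $2G/\sqrt M$ of \cite{SLLG17}. For $p=N=3$ it is the bound $3G/M^{2/3}$ of \cite{ZKB22}.

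\subsection{A Tile That Beats Every Rectangle}

Take four loops, each of length at least $M^2$, and the following arrays:
\[
\begin{array}{c|cccccc}
S_j&\{1,3,4\}&\{1\}&\{2,3,4\}&\{2,3\}&\{2,4\}&\{2\}\\\hline
\text{number of arrays}&1&5&6&1&1&29
\end{array}
\]
The only solution of \eqref{eq:dd} is $\lambda=(1,1,0,0)$. So $\sigma=2$, $F=\{1,2\}$, $Z=\{3,4\}$, and $J$ contains every array. If a pattern has $w$ points and occupies $e$ rows and columns in total, then
\[
N_b(W)=b_1(w+5)+b_2(6w+e+29).
\]
Maximizing $g$ over $b$ gives
\[
\kappa=\frac1{4\gamma}=\min_W\frac{(w+5)(6w+e+29)}w .
\]
Every pattern has $e\ge\lceil2\sqrt w\rceil$. With this value of $e$ the quotient is
\[
\begin{array}{c|cccccc}
w&1&2&3&4&5&6\\\hline
\text{quotient}&222&154&136&128\tfrac14&128&128\tfrac13
\end{array}
\]
For $w\ge7$ it is at least $6w+65+175/w\ge132$. A $2\times3$ rectangle with one corner removed has $w=e=5$. Hence
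\[
Q=(1+o(1))\,128\,G/M,\qquad T(M)=(1+o(1))\,M^2/512 .
\]
A rectangular pattern with five points has $e=6$ and quotient $130$. So every Cartesian product with footprint at most $M$ has at most $M^2/513$ points. The optimality of rectangles proved in \cite{DD20} therefore does not extend to the leading constant.

The HBL bound is not sharp here either. The estimate it gives for $T(M)$ applies equally to boxes with real sides at least $1$, and these include $w=5$, $e=2\sqrt5$, for which the quotient is below $127$. That estimate thus exceeds $M^2/508$. In particular, this program has no exactly optimal tiling in the sense of \cite[Definition 3]{DR16}.

\subsection{Strides as Parameters}

For convolutions, the tile exponent is piecewise linear in the logarithms of the bounds and the strides jointly \cite{DD18}. This stronger form of the conjecture is false in general. Consider
\begin{align*}
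&\text{for }(x_1,x_2)\in\{0,\dots,L-1\}^2:\\
&\qquad\text{operate on }A_1[x_1],\ A_2[x_2],\ A_3[x_1+x_2],\ A_4[x_1+\mu x_2].
\end{align*}
Let $\mu=M$ and $L=M^k$ for a fixed integer $k\ge1$. We claim that, for large $M$ and positive constants depending on $k$,
\begin{equation}
c_kM^{2-2/(k+1)}\le T(M)\le C_kM^{2-2/(4k+1)}.\label{eq:stride}
\end{equation}

For the lower bound we use a digit construction familiar from sums of dilates (see \cite{CL23}). Take all pairs whose base-$M$ digits are less than $B=\lfloor\frac12(M/4)^{1/(k+1)}\rfloor$. There are $B^{2k}$ such pairs, and each subscript takes at most $(2B)^{k+1}\le M/4$ values on them.

For the upper bound, replace $x_1$ and $x_2$ by the polynomials in $\QQ[z]$ of degree less than $k$ whose coefficients are their base-$M$ digits. The subscripts become the linear maps $x_1$, $x_2$, $x_1+x_2$ and $x_1+zx_2$ on a space of dimension $2k$. Let $H$ be a subspace of dimension $h>0$ whose images have dimensions $d_1,\dots,d_4$. Any two of the maps are jointly injective, so $d_j+d_l\ge h$ for $j\ne l$.

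Suppose that $\sum_jd_j\le2h$. Then every $d_j$ equals $h/2$, and so $H$ is the product $X_1\times X_2$ of its first two images. The spaces $X_1+X_2$ and $X_1+zX_2$ also have dimension $h/2$, which forces $X_2=X_1=zX_2$. This is impossible for a nonzero space of polynomials of bounded degree. Hence $\sum_jd_j\ge2h+1\ge h(4k+1)/(2k)$, and Theorem \ref{thm:hbl} applies with all four exponents equal to $2k/(4k+1)$.

An integer has at most $2^{k+1}$ representations $\sum_{l=0}^ku_lM^l$ with integers $0\le u_l<2M$, since each $u_l$ is determined modulo $M$ by the earlier ones. So a set of footprint at most $M$ becomes a set whose four images have at most $2^{k+1}M$ elements each. This proves \eqref{eq:stride}.

If the tile exponent were a piecewise linear function of $(\log_ML,\log_M\mu)$ with finitely many pieces, its value at $(k,1)$ would be affine in $k$ for large $k$. By \eqref{eq:stride}, that value is less than $2$ and tends to $2$, which no affine function does. For fixed $\mu$ and $L\ge M$, on the other hand, a square tile shows that $f(\beta)=2$. So the constants in Theorem \ref{thm:affine} must depend on the coefficients.

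\section{Discussion and Future Work}
\label{sec:discussion}

For a fixed affine program, Lemma \ref{lem:flag} separates the work that can be done at compile time from the work that depends on the instance. Once the list of bases is known, a tiling that is optimal up to a constant factor is found from the widths by solving a fixed number of linear programs in $d$ variables. We make no claim that the list can be computed efficiently. The same holds for the search over patterns in \eqref{eq:kappa}, although no search is needed when $Z=\emptyset$.

Theorem \ref{thm:sharp} leaves out instances for which $M^\varepsilon$ stays bounded. There a loop may contain only a few blocks, so rounding the number of blocks is no longer negligible. Theorems \ref{thm:sharplower} and \ref{thm:affine} still apply, but we do not know the leading constant. We also do not know it for general non-projective programs, because Lemma \ref{lem:slicing} uses the fact that each array either separates all slices or ignores the sliced coordinate. Finally, \eqref{eq:stride} shows that a theory uniform in the strides cannot rest on finitely many linear programs in the logarithms of the parameters. It remains open what should replace them.

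\end{document}
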